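\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\MA}{\mathsf{MA}}
\newcommand{\MQL}{\mathrm{MQL}}
\newcommand{\negl}{\mathrm{negl}}

\title{The Complexity of Optimal Scheduling\\ in Single-Hop Queueing MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing mean queue length in a generalized switch is an average-cost Markov decision process (MDP) with infinitely many states. Policy gradient methods for this MDP have been analyzed by counting iterations, but each iteration updates an infinite table. It has been an open question whether any method can solve the problem efficiently.

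We determine its complexity for the most basic switches: single hop, independent Bernoulli arrivals, and an explicit list of deterministic $0/1$ schedules. At every fixed load, approximating the optimal mean queue length is $\EXP$-complete when the accuracy is given in binary, so it provably has no polynomial-time algorithm. When the accuracy and the rates are given in unary, the problem is $\PSPACE$-complete, even for an additive error of one job. Unless $\PSPACE=\MA$, policies within one job of optimal cannot in general be represented by circuits of polynomial size. Finally, if some queues may have deterministic arrivals, then the exact problem is undecidable, and there is a fixed stabilizable switch that has optimal stationary policies but no computable one.
\end{abstract}

\section{Introduction}

In each time slot, the scheduler of a generalized switch picks one of finitely many service options. Keeping the queues stable is easy: the MaxWeight policy does so throughout the interior of the capacity region \cite{TE,Stolyar}. Minimizing their mean length is much less well understood, and it has become a standard target for reinforcement learning.

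Grosof, Maguluri and Srikant \cite{GMS} study the Natural Policy Gradient (NPG) algorithm on this MDP, and state an $O(1/\sqrt T)$ bound on the additive optimality gap after $T$ iterations. Their algorithm uses exact value functions, and its policies have infinite descriptions. They ask for computationally efficient variants, and suggest representing the policy by a neural network.

Behind this is a question about the model itself: can near-optimal scheduling in a generalized switch be done efficiently, by any method? Known intractability theorems for queueing control rely on routing jobs through a network, or on schedule sets over which even one MaxWeight step is hard. A switch with a list of options has neither feature. We show that the answer is nevertheless no.

\medskip\noindent\textbf{Main contributions:}
\begin{itemize}
\item Theorem~\ref{thm:main} classifies the problem of approximating the optimal mean queue length, for Bernoulli arrivals and $0/1$ schedules at any fixed load. It is $\EXP$-complete at exponentially small error and $\PSPACE$-complete at constant or polynomially small additive error. The lower bounds also hold under the nondegeneracy assumptions of \cite{GMS} (Corollary~\ref{cor:gms}).
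\item Theorem~\ref{thm:circuits} shows that the obstacle is not only one of training. Unless $\PSPACE=\MA$, some switches have no near-optimal stationary policy of polynomial size.
\item Theorem~\ref{thm:uncomputable} gives one switch whose optimal mean queue length is exactly $7/4$, but for which no optimal stationary policy is computable.
\item The main new technique stores a bit in the order in which two groups of queues stop receiving service. The expected cost of storage is exactly the same for both values of the bit. This lets a noisy switch carry out an exponentially long computation.
\end{itemize}

These are worst-case statements about additive error, which is the criterion of \cite{GMS}. They do not conflict with bounds on iteration counts, and they leave room for efficient algorithms on structured families of switches.

The remaining sections are:
\begin{itemize}
\item Section~\ref{sec:prior}: earlier work on scheduling and on its complexity.
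\item Section~\ref{sec:model}: the switch and the computational problem.
\item Section~\ref{sec:results}: the theorems, the main difficulties, and an outline of the argument.
\item Section~\ref{sec:proofs}: the proofs for Bernoulli switches.
\item Section~\ref{sec:exact}: the proof that exact optimization is uncomputable.
\end{itemize}

\section{Prior work}\label{sec:prior}

\subsection{Scheduling and policy optimization}

Most guarantees for delay in switches are asymptotic. They concern heavy traffic \cite{Stolyar,MS,XSRG}, or the order of growth of the queues with the size of the system \cite{AW}. For a given switch at a given load, one turns to numerical policy optimization, which often works well in experiments \cite{DG}. The analyses of NPG in \cite{GMS,MGMS} count iterations and take policy evaluation as given. We study the total cost of computation.

\subsection{Complexity of queueing control}

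The closest result is due to Papadimitriou and Tsitsiklis \cite{PT}. They prove that optimal control of a closed multiclass queueing network is $\EXP$-complete. In their networks a fixed population of jobs changes class and is routed by the controller, so the jobs can hold the state of a computation. In our model every job arrives independently, is served once, and leaves.

Shah, Tse and Tsitsiklis \cite{STT} prove conditional hardness of low-delay scheduling in wireless networks, where the schedules are given implicitly, for example as the independent sets of a graph. Our schedules are listed, so a MaxWeight decision takes polynomial time. Recent hardness results cover stochastic jobs on parallel machines \cite{MPUZ} and matching queues with abandonment \cite{YV}.

Gamarnik \cite{Gam02,Gam07} shows that the stability and the stationary probabilities of a queueing system under a \emph{given} policy are undecidable. There the policy encodes a counter machine. In an optimization problem the policy is free, and the holding cost must make it run the machine.

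\subsection{Succinct MDPs and borrowed techniques}

General succinctly described MDPs are $\EXP$-hard \cite{Littman}. Interactive proofs have been used to show that stochastic optimization is hard to approximate \cite{CFLS}, and that factored MDPs can lack good policies of small size \cite{AAKMR}. We use them in the same way, and our task is to realize them in a switch. We also use the drift method \cite{ES} and the vanishing-discount method \cite{Sennott}. As in \cite{GMS}, a quadratic bound on the relative value function is central to our upper bound. The zero test in Section~\ref{sec:exact} adapts a device of Lincoln, Mitchell, Scedrov and Shankar \cite{LMSS}.

\section{Model and Computational Problem}\label{sec:model}

\subsection{Generalized switch}

A \emph{switch} has $n$ queues and a list of $m$ service options. In slot $t$ the scheduler sees the queue lengths $q(t)\in\Z_+^n$ and picks an option $j(t)$. Then
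\begin{equation}\label{eq:dyn}
q_i(t+1)=\big(q_i(t)+v_i(t)-w_i(t)\big)^+ .
\end{equation}
This is the recursion used in \cite{MS} and in the drift analysis of \cite{GMS}. The arrivals $v_i(t)$ and the offered services $w_i(t)$ are bounded nonnegative integers. Given the past and $j(t)$, they are independent. The law of $v_i(t)$ is fixed, with mean $\lambda_i$. The law of $w_i(t)$ depends only on $j=j(t)$, with mean $\mu_i^j$.

The \emph{load} is the least $\rho$ such that $\lambda\le\rho\sum_j\gamma_j\mu^j$ for some probability vector $\gamma$.

A policy may be randomized and may depend on the history. It is \emph{stationary} if it draws $j(t)$ from a distribution $\pi(\cdot\mid q(t))$. With $|q|=\sum_iq_i$ and $q(0)=0$, put
\[
J_\pi=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E_\pi|q(t)|,\qquad J_*=\inf_\pi J_\pi .
\]

\subsection{Bernoulli switches}

In a \emph{Bernoulli switch}, each $v_i(t)$ is Bernoulli with a rational mean $\lambda_i>0$, and each option is a fixed vector $w\in\{0,1\}^n$. The option \emph{serves} queue $i$ if $w_i=1$, and \emph{skips} it otherwise.

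Fix a rational $\rho\in(0,1)$. An instance of the mean queue length problem $\MQL(\rho)$ consists of a Bernoulli switch of load at most $\rho$ and rationals $r$ and $\delta>0$. It is promised that $J_*\le r$ or $J_*\ge r+\delta$, and the task is to decide which. Computing $J_*$ to within $\delta/3$ solves this problem. The threshold $r$ is always written in binary. A rational is written \emph{in unary} if its numerator and denominator are. Reductions are polynomial-time many-one reductions.

\section{Results}\label{sec:results}

\begin{theorem}\label{thm:main}
For every rational $\rho\in(0,1)$:
\begin{enumerate}
\item[(a)] With all numbers in binary, $\MQL(\rho)$ is $\EXP$-complete.
\item[(b)] With the arrival rates and $\delta$ in unary, $\MQL(\rho)$ is $\PSPACE$-complete. It is $\PSPACE$-hard already for $\delta=1$.
\end{enumerate}
Both lower bounds hold when all queues have the same arrival rate, written in unary.
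\end{theorem}

The lower bounds are proved in Section~\ref{sec:hard} and the upper bounds in Section~\ref{sec:upper}. Since $\mathsf P\ne\EXP$, part (a) shows unconditionally that $J_*$ cannot be computed to within $\delta$ in time polynomial in the size of the switch and $\log(1/\delta)$. To make the load exactly $\rho$, add a queue of rate $\rho$ that every option serves. It stays empty.

The results of \cite{GMS} are stated for non-idling policies, and for switches in which each of the events $v_i=0$, $v_i>0$, $v_i>w_i$ and $v_i=w_i$ has positive probability under every option. These restrictions do not help.

\begin{corollary}\label{cor:gms}
The problem remains $\EXP$-hard with binary data, and $\PSPACE$-hard with unary probabilities and $\delta=1$, for switches with Bernoulli arrivals and Bernoulli services that satisfy these conditions and in which every option is non-idling in every state.
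\end{corollary}

The next result concerns policies. It places no limit on the time spent finding one, and it covers any representation that a small circuit can evaluate, such as a neural network of polynomial size and precision.

\begin{theorem}\label{thm:circuits}
Fix $\rho\in(0,1)$ and a polynomial $P$. Suppose that every Bernoulli switch $S$ of load at most $\rho$, with rates in unary, has a stationary policy $\pi$ such that
\begin{enumerate}
\item[(i)] $J_\pi\le J_*+1$, and
\item[(ii)] for every $B$, a randomized Boolean circuit of size $P(\mathrm{size}(S)+B)$ implements $\pi$ on the states with $|q|\le B$.
\end{enumerate}
Then $\PSPACE=\MA$, and in particular the polynomial hierarchy collapses.
\end{theorem}

Theorem~\ref{thm:circuits} is proved in Section~\ref{sec:hard}. For the last result, call a stationary policy \emph{computable} if an algorithm approximates $\pi(j\mid q)$ to any requested precision, given $j$ and $q$.

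\begin{theorem}\label{thm:uncomputable}
Consider switches of load less than one with deterministic services $w_i\le5$, in which one queue has random arrivals and every other queue receives exactly two jobs per slot.
\begin{enumerate}
\item[(a)] It is undecidable whether such a switch has $J_*\le7/4$.
\item[(b)] There is such a switch in which $J_*=7/4$ is attained by a deterministic stationary policy, but by no computable stationary policy.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:exact}. Because of their deterministic arrivals, these switches do not satisfy the nondegeneracy conditions above.

\subsection{Challenges}

A single-hop switch has no obvious way to pass information from one queue to another, and every option is available in every state. The only way to enforce a rule is to make a violation increase the holding cost.

Bernoulli queues are noisy, so enforcing a rule takes many of them. Their total length then has polynomially large fluctuations, which the scheduler can see and exploit. Yet the gap in Theorem~\ref{thm:main}(a) is exponentially small. Concentration alone is therefore not enough. The fluctuations must be worth nothing to a scheduler that obeys the rules.

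For the upper bounds, the difficulty is that the time until all $n$ queues are empty together can be exponential in $n$. Regeneration at the empty state does not give a polynomial planning horizon.

\subsection{Proof sketch}

\paragraph{Step 1: Charging for skipped queues.} The mean queue length is proportional to the mean of a simple charge, paid for each skipped queue. The charge grows with the time for which the queue has been skipped.

\paragraph{Step 2: Building the switch.} We start from a game between a player and a coin, whose rules are given by a circuit. Each option is a position on a cycle together with at most two bits. One trip around the cycle is meant to evaluate the circuit once.

\paragraph{Step 3: The clock.} A large family of queues makes it expensive to do anything but move one step at a time around the cycle. To first order in the arrival rate, the two directions cost the same. A second-order term selects the forward one.

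\paragraph{Step 4: Wires and coins.} A wire consists of two groups of queues. The bit at its source decides which group is abandoned first. At its target, it is cheaper to resume that group first. A coin is the number of arrivals to a group in one slot, compared with its mean.

\paragraph{Step 5: Hardness.} The cost is an explicit baseline plus a penalty for each broken rule or lost game. The baseline is attainable, up to an exponentially small error, when the player can always win.

\paragraph{Step 6: Upper bounds.} A coupling gives polynomial bounds on the relative value function. These reduce the problem to one with a finite horizon.

\section{Proofs}\label{sec:proofs}

\subsection{Background lemmas}

A \emph{stationary regime} of a switch is a strictly stationary sequence $(q(t),j(t),v(t),w(t))_{t\in\Z}$ with $\E|q(0)|<\infty$ that obeys \eqref{eq:dyn}, and in which $(v(t),w(t))$ has its prescribed law given the past and $j(t)$.

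\begin{lemma}\label{lem:regime}
Suppose that $J_*<\infty$.
\begin{enumerate}
\item[(a)] If $J_\pi<\infty$, there is a stationary regime with $\E|q(0)|\le J_\pi$. If $\pi$ is stationary, the regime follows $\pi$. There is also a regime with $\E|q(0)|\le J_*$. These regimes visit only states reachable from $0$.
\item[(b)] In a stationary regime, $f(q(1))-f(q(0))$ has mean zero whenever it is integrable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) View the process under $\pi$ from a uniformly random time in $\{0,\dots,T-1\}$. The finite-dimensional laws are tight, because the mean of $|q|$ and its increments are bounded. Any subsequential limit as $T\to\infty$ is stationary. The dynamics and the conditional laws are linear relations among cylinder probabilities, so they pass to the limit. Fatou's lemma bounds the mean. Taking a further limit along policies with $J_\pi\to J_*$ gives the regime for $J_*$.

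(b) Clip $f$ to $[-k,k]$ and use dominated convergence.
\end{proof}

A \emph{game} is a horizon $H$ together with a Boolean circuit $\Gamma$ of fan-in at most two. The circuit maps a state $y\in\{0,1\}^s$, a move $u\in\{0,1\}$ and a coin $\xi\in\{0,1\}$ to a new state and an \emph{alarm} bit. In each round the player chooses $u$, knowing the past, and then $\xi$ is tossed independently with $\Pp(\xi=1)=\theta$.
\begin{itemize}
\item The game is \emph{safe} if, from $y=0$, some strategy never raises the alarm, whatever the coins.
\item It is \emph{unsafe} if, for every initial state, every strategy and every $\theta\in[1/4,3/4]$, the alarm is raised within $H$ rounds with probability at least $1/3$.
\end{itemize}

We use two published results. In both, a proof system is a public-coin interactive proof that accepts members with probability one and nonmembers with probability at most $1/2$. Every language in $\PSPACE$ has a proof system with a polynomial-time verifier \cite{Shamir}. Every language in $\mathsf P$ has one whose verifier runs in polynomial time and logarithmic space, reading each coin and each message bit once \cite{GKR}.

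\begin{lemma}\label{lem:game}
For each language $\mathcal L\in\EXP$ there is a polynomial-time map from strings $x$ to games that are safe if $x\in\mathcal L$ and unsafe otherwise, with $H\le2^{\mathrm{poly}(|x|)}$. If $\mathcal L\in\PSPACE$, one can take $H\le\mathrm{poly}(|x|)$.
\end{lemma}

\begin{proof}
For $\PSPACE$, use the first result. For $\EXP$, apply the second to the exponentially padded language, whose input symbols can be computed from $x$. In both cases the verifier has configurations of polynomial length and a step function with a polynomial-size circuit. Its running time $T$ is polynomial in the first case and at most $2^{\mathrm{poly}(|x|)}$ in the second.

Let the player supply the prover's bits. Replace each fair coin by the parity of $\lceil\log_2T\rceil+3$ coins of the game. This changes the acceptance probability by at most $1/16$ and preserves perfect completeness.

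Add a round counter modulo $H/2$, a power of two just large enough for one run. When the counter is zero, the circuit reinitializes the verifier. When it is maximal, the circuit raises the alarm unless the verifier has accepted. From any state, $H$ rounds contain a complete run.
\end{proof}

\subsection{Step 1: Charging for skipped queues}

Consider a Bernoulli switch in which all queues have rate $\lambda$. The \emph{charge} of queue $i$ in slot $t$ is $q_i(t)+\lambda$ if it is skipped, and zero if it is served. Let $\chi(t)$ be the total charge.

\begin{lemma}\label{lem:charge}
In every stationary regime, $(1-\lambda)\E|q(0)|=\E\chi(0)$. For every policy,
\[
(1-\lambda)J_\pi\le\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\chi(t).
\]
\end{lemma}

\begin{proof}
The quantity $q_i(q_i+1)/2$ changes by $v_i(q_i+1)$ if queue $i$ is skipped, and by $-(1-v_i)q_i$ if it is served. So $f(q)=\sum_iq_i(q_i+1)/2$ has conditional drift $\chi(t)-(1-\lambda)|q(t)|$. The first claim follows from Lemma~\ref{lem:regime}(b). For the second, sum the drifts and use $f\ge0=f(0)$.
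\end{proof}

\subsection{Step 2: Building the switch}

Fix a game. Let $N=4K$ be a power of two, where $K$ is at least $3$ plus the number of state bits and gates. Put
\[
\lambda=N^{-3},\qquad L=N^{15},\qquad M=N^{27}.
\]
Every queue has rate $\lambda$. We use a penalty $R$ in one of two settings:
\[
\text{(E)}\quad R=\tfrac12,\ \ H\le2^{N/2};\qquad\qquad \text{(P)}\quad R=N^3,\ \ H\le N.
\]
For the games of Lemma~\ref{lem:game}, a polynomial value of $N$ achieves (E) for $\EXP$ and (P) for $\PSPACE$. We always take $N$ larger than a constant depending on $\rho$. We write $\negl$ for a quantity bounded by $N^{-aN}$, with $a>0$ absolute. Such terms absorb polynomial factors.

\paragraph{Options.} An option is a \emph{position} in $\Z_N$ together with a \emph{letter}. The first quarter of the cycle contains one \emph{register} position for each state bit. The third quarter contains, in this order, a \emph{move} position, a \emph{toss} position, a \emph{report} position directly after it, and the gates of $\Gamma$ in topological order. We may assume that each output of $\Gamma$ is a gate.

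At a register, move or report position, the letter is one bit, which is also its \emph{output}. At a gate, the letter has one bit for each input, and its output is the value of the gate on those bits. Every other position has a single letter. There are at most $4N$ options. Let $p(t)$ be the position chosen in slot $t$.

We define each queue by saying which options skip it.

\paragraph{Clock.} For each pair $U$ of distinct nonadjacent positions there are $2M$ queues. For each triple $U=\{i,i+2,i+3\}$, $i\in\Z_N$, there are $M$ queues. These queues are skipped exactly when the position is in $U$.

\paragraph{Wires.} Each gate input has a wire from the position that feeds it, with the report position supplying $\xi$. Each register has a wire from the gate that computes its next value. A wire runs forward around the cycle from its source $a$ to its target $a+d$. It has two groups of $L$ queues, named $0$ and $1$.
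\begin{itemize}
\item At the source, a letter with output $b$ skips only group $b$.
\item Strictly between the source and the target, both groups are skipped.
\item At the target, a letter whose bit for this wire is $b'$ skips only group $1-b'$.
\end{itemize}

\paragraph{Coin.} There are $L$ \emph{signal} queues, skipped at the toss position and by letter $0$ at the report position. Another $2L+1/(2\lambda)$ queues are skipped only by letter $1$ at the report position.

\paragraph{Alarm.} There are $R/\lambda$ queues, skipped only by the letters with output $1$ at the alarm gate.

\medskip
We call the wires, the coin and the alarm \emph{gadgets}. There are at most $N$ of them. The queues of a gadget are skipped only on its arc of positions, and each arc misses the second or the fourth quarter entirely. A uniformly random position therefore serves every queue with probability at least $1/4$. So the load is at most $4\lambda\le\rho$. There are at most $N^{30}$ queues.

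\subsection{Step 3: The clock}

Say that slot $t$ has a \emph{slip} if $p(t)\ne p(t-1)+1$.

For a word $\sigma=(\sigma_{-K},\dots,\sigma_0)$ of positions, let $C(\sigma)$ be the charge that the clock queues would incur in slot $0$ if they were empty at time $-K$ and the positions followed $\sigma$. This is a function of the arrivals in slots $-K,\dots,-1$. Let $c(\sigma)$ be its mean, which is invariant under rotation of the cycle.

Write $c_+$ for the value of $c$ on \emph{forward} words, whose steps are all $+1$, and $c_-$ for its value on \emph{backward} words, whose steps are all $-1$. Treating each queue separately computes $c_+$ exactly in polynomial time.

\begin{lemma}\label{lem:clock}
In a stationary regime, let $\alpha$ be the probability of a slip in slot $0$. The clock queues have mean charge at least $c_++N^{21}\alpha/4-\negl$ per slot.
\end{lemma}

\begin{proof}
We first study fixed words, and then allow the word to depend on the arrivals.

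\emph{Fixed words.} A word has a \emph{fault} at $t$ if $\sigma_t-\sigma_{t-1}\ne\pm1$ or $\sigma_t=\sigma_{t-2}$. A queue that is skipped in the last $r$ slots of the word has mean charge at least $r\lambda$. Exactly $(2N-3)M$ clock queues are skipped in slot $0$. If the last step is $\pm1$, one triple contains both $\sigma_{-1}$ and $\sigma_0$. Its $M$ queues have $r\ge2$, and they have $r\ge3$ if $\sigma_0=\sigma_{-2}$. If the last step is not $\pm1$, at least $2M$ queues have $r\ge2$. Hence
\begin{equation}\label{eq:c1}
c(\sigma)\ge(2N-2)M\lambda+M\lambda\,\one\{\text{fault at }0\}.
\end{equation}

For a forward word, the final runs of skips contribute exactly $(2N-2)M\lambda$. The rest is due to jobs present when a final run begins. A queue has at most two skips before that run, and it grows only when skipped. For jobs to remain, there must be two arrivals among those skips and the served slot just before the run. This has probability at most $3\lambda^2$ and leaves at most two jobs. So
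\begin{equation}\label{eq:c2}
c_+\le(2N-2)M\lambda+12NM\lambda^2 .
\end{equation}

By reflection, the pairs contribute equally to $c_+$ and $c_-$. Three triples contain $\sigma_0$. For a forward word, their queues have mean lengths $0$, $\lambda^2$ and $\lambda+\lambda^2$ at time $0$. For a backward word, the means are $0$, $\lambda$ and $\E(\mathrm{Bin}(3,\lambda)-1)^+=3\lambda^2-\lambda^3$. Therefore
\begin{equation}\label{eq:c3}
c_--c_+=M\lambda^2(1-\lambda)\ge M\lambda^2/2 .
\end{equation}

\emph{The actual word.} Let $\hat\sigma=(p(-K),\dots,p(0))$. Let $\beta$ be the probability that it is backward, and $\phi$ the probability of a fault at $0$. A word that is neither forward nor backward has a fault, so this case has probability at most $K\phi$. The event $B$ that $\hat\sigma$ is not forward thus satisfies $\alpha\le\Pp(B)\le\beta+K\phi$. By \eqref{eq:c1}--\eqref{eq:c3} and $\lambda=N^{-3}$,
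\begin{equation}\label{eq:c4}
\E\,c(\hat\sigma)-c_+\ \ge\ \frac{M\lambda^2}{2}\beta+M\lambda\phi-12NM\lambda^2K\phi\ \ge\ \frac{M\lambda^2}{2}(\beta+K\phi)\ \ge\ \frac{N^{21}}2\,\Pp(B).
\end{equation}

\emph{Fluctuations.} Let $\Delta=\max_\sigma|C(\sigma)-c(\sigma)|$. Each $C(\sigma)$ is a sum of at most $2NM$ independent terms, each with range at most $N$. Hoeffding's inequality and a union bound give $\Pp(\Delta>N^{18})\le2N^{K+1}e^{-N^6}$. Since $\Delta\le2N^2M$, we get $\E[\Delta\one_B]\le N^{18}\Pp(B)+\negl$.

Let $\sigma^*$ be the forward word that starts at $p(-K)$. It is determined before the arrivals of slot $-K$, so $\E\,C(\sigma^*)=c_+$ exactly. Outside $B$ we have $\hat\sigma=\sigma^*$. Hence
\[
\E\,C(\hat\sigma)-c_+=\E\big[(C(\hat\sigma)-C(\sigma^*))\one_B\big]\ \ge\ \E\,c(\hat\sigma)-c_+-2\E[\Delta\one_B]\ \ge\ \frac{N^{21}}4\,\alpha-\negl .
\]
The true charge is at least $C(\hat\sigma)$, because \eqref{eq:dyn} is monotone in $q$.
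\end{proof}

\subsection{Step 4: Wires and coins}

A \emph{pass} through a gadget is a sequence of consecutive slots whose positions traverse its arc $a,a+1,\dots,a+d$. The \emph{clean charge} of a pass is the total charge that the gadget's queues would incur during it if they were empty at its start. The true charge is at least this large.

Suppose that $p(0)=a$. For each gadget $g$ we define a \emph{base charge} $W_g$, which depends only on the option in slot $0$ and the arrivals from slot $0$ on. It is defined whether or not the pass is completed. We also define when a pass is \emph{bad}.

\paragraph{Wire.} Let $b$ be the output at the source, and let $W_g$ be the clean charge of a pass with $b'=b$. In such a pass each group is skipped for exactly $d$ consecutive slots. So the conditional mean of $W_g$ is $L\lambda d(d+1)$, for either value of $b$.

The pass is bad if $b'\ne b$. Its clean charge is then $W_g+A-A'$, where $A$ counts the arrivals to group $b$ in slots $0,\dots,d-1$, and $A'$ counts those to the other group in slots $1,\dots,d-1$. The mean of $A-A'$ is $L\lambda=N^{12}\ge2R$. By Hoeffding's inequality, $\Pp(A-A'<R)\le e^{-N^8/4}$. Also $A-A'\ge-LN$ always.

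\paragraph{Coin.} Let $Z\sim\mathrm{Bin}(L,\lambda)$ count the arrivals to the signal queues in slot $0$, and let $\bar Z=N^{12}$ be its mean. The clean charge is $2\bar Z+Z$ for report $0$, and $3\bar Z+\frac12$ for report $1$. Let $W_g$ be the smaller of the two. It is achieved by reporting
\[
\xi=\one\{Z>\bar Z\}.
\]
The other report costs more by the \emph{margin} $|Z-\bar Z-\frac12|$. The pass is bad if the report is not $\xi$ and the margin is at least $R$.

For large $N$, the central limit theorem gives $\Pp(\xi=1)\in[1/4,3/4]$. Moreover,
\begin{equation}\label{eq:margin}
H\cdot\Pp(\text{margin}<R)\le1/100 .
\end{equation}
In setting (E) this probability is zero. In setting (P) it is $O(N^{-3})$, because each value of $Z$ has probability $O(N^{-6})$.

\paragraph{Alarm.} Put $W_g=0$. The pass is bad if the output is $1$, and its clean charge is then $R$.

\medskip
In all three cases $0\le W_g\le2LN^2$, and the mean of $W_g$ given the past and $j(0)$ is a constant $\bar W_g$. Define the baseline
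\[
J_0=\frac1{1-\lambda}\Big(c_++\frac1N\sum_g\bar W_g\Big).
\]
This is a rational number that can be computed in polynomial time. An \emph{incident} in slot $t$ is a slip in that slot or a bad pass that starts in it.

\begin{lemma}\label{lem:lower}
In a stationary regime, let $\iota$ be the mean number of incidents in slot $0$. Then
\[
\E|q(0)|\ge J_0+R\iota-2^{-N}.
\]
\end{lemma}

\begin{proof}
The probabilities of two consecutive positions differ by at most $\alpha$. So $\Pp(p(0)=a)\ge1/N-N\alpha$ for every $a$. The event that $p(0)=a$ but the pass is not completed has probability at most $N\alpha$.

Passes through one gadget do not overlap. By stationarity, the gadget's mean charge per slot is at least the expected clean charge of a pass starting in slot $0$, counted as zero if there is none. By the calculations above, this is at least
\[
\bar W_g\Big(\frac1N-N\alpha\Big)-2LN^2\cdot N\alpha+R\,\Pp(\text{a bad pass through $g$ starts in slot }0)-\negl .
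\]
Summed over the gadgets, the negative terms in $\alpha$ total at most $4N^{19}\alpha$. Lemma~\ref{lem:clock} contributes $N^{21}\alpha/4\ge(4N^{19}+R)\alpha$. Hence $\E\chi(0)\ge(1-\lambda)J_0+R\iota-\negl$. Now apply Lemma~\ref{lem:charge}.
\end{proof}

\begin{lemma}\label{lem:safe}
If the game is safe, then $J_*\le J_0+2^{-N}$.
\end{lemma}

\begin{proof}
Move forward around the cycle, starting at position $0$ with all registers zero. Copy every wire correctly, report every coin correctly, and choose the moves by a strategy that never raises the alarm. Every pass then has clean charge $W_g$. By Lemma~\ref{lem:charge}, it remains to show that the jobs ignored by $C$ and by the clean charges are negligible.

Iterating \eqref{eq:dyn} gives
\[
q_i(t)=\max_{0\le r\le t}\ \sum_{s=t-r}^{t-1}\big(v_i(s)-w_i(s)\big).
\]
For a clock queue, $C$ accounts for the terms with $r\le K$. For a gadget queue at the start of a pass, those terms are at most zero, since the queue was served in the previous $K$ slots. In both cases, if $r>K$, the queue was served in at least $r/4$ of the last $r$ slots. The mean number of ignored jobs in the queue is therefore at most
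\[
\sum_{r>K}\E\big(\mathrm{Bin}(r,\lambda)-r/4\big)^+\le\sum_{r>K}r\,2^r\lambda^{r/4}=\negl .
\]
A job present at the start of a pass adds at most $N$ to its charge, and there are at most $N^{30}$ queues.
\end{proof}

\subsection{Step 5: Hardness}\label{sec:hard}

From any run of the switch over slots $0,\dots,(H+1)N-1$ we \emph{extract} a play of the game. Call $p(0)+t$ the predicted position in slot $t$. The predicted positions make $H$ complete trips from $0$ to $N-1$. Read the initial state from the register slots of the first trip, and the $k$th move from the move slot of the $k$th trip. Use the bit $0$ whenever the actual position is not the predicted one. Compute the $k$th coin $\xi$ from the signal arrivals in the toss slot of the $k$th trip. Then evaluate $\Gamma$ correctly on these data.

Each coin is independent of everything before it. So, whatever the scheduler does, the extracted play is a play of the game under some randomized strategy.

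Suppose that the run has no incident and that all $H$ margins are at least $R$. Then the positions are the predicted ones, and every wire and report in the $H$ trips is correct. By induction over the slots, the letters reproduce the extracted play. That play raises no alarm, since an alarm would be an incident. By \eqref{eq:margin}, every stationary regime therefore satisfies
\begin{equation}\label{eq:extract}
\Pp(\text{the extracted play raises the alarm})\le2HN\iota+1/100 .
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
If the game is safe, then $J_*\le r:=J_0+2^{-N}$ by Lemma~\ref{lem:safe}. If it is unsafe, \eqref{eq:extract} gives $\iota\ge1/(8HN)$ in every stationary regime. Lemmas~\ref{lem:regime} and~\ref{lem:lower} then give
\[
J_*\ge J_0+\frac R{8HN}-2^{-N}.
\]
In setting (E) this exceeds $r+2\cdot2^{-N}$. In setting (P) it exceeds $r+2$. With Lemma~\ref{lem:game}, this proves $\EXP$-hardness for $\delta=2^{-N}$ and $\PSPACE$-hardness for $\delta=1$, in each case with a gap of at least $2\delta$.
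\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuits}]
Let $\mathcal L\in\PSPACE$, and build the switch for an input $x$ in setting (P). Merlin sends a circuit of polynomial size and a state $q$ with $|q|\le20(J_0+2)$, a bound that is polynomial in $N$. Arthur simulates the switch from $q$ for $(H+1)N$ slots, using the circuit as the policy. He accepts if the extracted play raises no alarm. All queue lengths in the simulation are polynomially bounded.

If $x\notin\mathcal L$, the game is unsafe. Arthur then accepts with probability at most $2/3$, whatever Merlin sends.

If $x\in\mathcal L$, take the policy $\pi$ from the hypothesis, and its stationary regime. Lemmas~\ref{lem:lower} and~\ref{lem:safe} give $\iota\le2/N^3$. By \eqref{eq:extract}, the alarm probability is at most $1/20$. By Markov's inequality, $|q(0)|\le20(J_0+2)$ with probability at least $19/20$. So some such initial state has conditional alarm probability at most $1/19$. Merlin sends it, with the circuit for $\pi$.

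Parallel repetition of the simulation amplifies the gap, so $\mathcal L\in\MA$.
\end{proof}

\subsection{Step 6: Upper bounds}\label{sec:upper}

Consider any Bernoulli switch of load at most $\rho$, and put $\epsilon=(1-\rho)/n$. In this section, $D$ denotes a quantity bounded by a fixed polynomial in $n$, $1/(1-\rho)$ and $1/\min_i\lambda_i$. It may change from line to line.

\begin{lemma}\label{lem:h}
There is a nondecreasing function $h\ge0$ on $\Z_+^n$ with $h(0)=0$ and
\begin{equation}\label{eq:acoe}
J_*+h(q)=|q|+\min_j\E\big[h(q(1))\mid q(0)=q,\ j(0)=j\big].
\end{equation}
Call a policy that attains the minimum \emph{greedy}. Then:
\begin{enumerate}
\item[(i)] $h(q)\le|q|^2/\epsilon+D$.
\item[(ii)] $|h(q')-h(q)|\le D(1+|q|)$ whenever $\max_i|q_i'-q_i|\le1$.
\item[(iii)] Under a greedy policy started empty, $\E|q(T)|^2\le D\sqrt T$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Existence.} Every queue is served by some option. Take the mixture that certifies the load with weight $\rho$, and for each queue add an option serving it with weight $\epsilon$. This static policy serves queue $i$ with probability at least $\lambda_i+\epsilon$, so the drift of $\sum_iq_i^2$ is at most $n-2\epsilon|q|$.

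Put $\kappa=\lceil n/\epsilon\rceil$ and $F=\{q:|q|\le\kappa\}$. Then $J_*\le\kappa/2$, and the static policy reaches $F$ from $q$ at expected cost at most $|q|^2/\epsilon$. From $F$, the scheduler can empty the system in $\kappa$ slots if nothing arrives. Alternating these two phases reaches $0$ at finite expected cost.

The optimal $\gamma$-discounted cost $V_\gamma$ is finite, and it is nondecreasing in $q$ by value iteration. So $V_\gamma(q)-V_\gamma(0)$ lies between zero and the cost of reaching $0$. Along a sequence $\gamma\uparrow1$, it converges pointwise to a function $h$, and $(1-\gamma)V_\gamma(0)$ converges to some $g\le J_*$. The Bellman equation becomes \eqref{eq:acoe} with $g$ in place of $J_*$. Since $h\ge0$, a greedy policy has cost at most $g$. Hence $g=J_*$.

The same limit, with dominated convergence, gives
\begin{equation}\label{eq:stop}
h(q)\le\E_q\Big[\sum_{t<\tau}\big(|q(t)|-J_*\big)+h(q(\tau))\Big].
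\end{equation}
This holds for any policy and any stopping time $\tau$ such that $\tau$ and the cost up to $\tau$ are integrable and $q(\tau)$ ranges over a finite set. For a greedy policy and a deterministic $\tau$, it is an equality. With $h_F=\max_Fh$, the static policy gives
\begin{equation}\label{eq:hF}
h(q)\le|q|^2/\epsilon+h_F .
\end{equation}

\emph{Part (i).} Fix $q\in F$. Run a second switch $\hat q$ from $0$ under a greedy policy, and use its options in the switch started at $q$. Let
\[
d_i(t)=q_i+\sum_{s<t}\big(v_i(s)-\hat v_i(s)\big).
\]
Take the two arrivals to queue $i$ to be independent while $d_i>0$, and equal once $d_i=0$. Both switches have the correct arrival law, and $q_i(t)\le\hat q_i(t)+d_i(t)$ by induction.

Each $d_i$ is a lazy symmetric random walk absorbed at $0$. It reaches $4n\kappa$ before $0$ with probability at most $1/(4n)$. Its mean time to reach one of the two is at most $2n\kappa^2/\nu$, where $\nu=\min_i\lambda_i(1-\lambda_i)$. So at time $\tau=\lceil8n^2\kappa^2/\nu\rceil$, all the walks have been absorbed with probability at least $1/2$. On that event, $h(q(\tau))\le h(\hat q(\tau))$.

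Subtract the equality in \eqref{eq:stop} for $\hat q$ from the inequality for $q$. Using $|q(t)|\le\kappa+n\tau$ and \eqref{eq:hF}, we obtain
\[
h(q)\le\tau(\kappa+n\tau)+\tfrac12\big((\kappa+n\tau)^2/\epsilon+h_F\big).
\]
Maximizing over $q\in F$ gives $h_F\le D$.

\emph{Part (ii).} Outside $F$, the drift of $h$ under a greedy policy is at most $-|q|/2$. By concavity and (i), the drift of $\sqrt{1+h}$ there is at most $-|q|/(4\sqrt{1+h(q)})\le-1/D$. So the time $\tau$ to reach $F$ from $q$ has mean at most $D(1+|q|)$. Since $h\ge0$, we also have
\[
h(q)\ge\E_q\sum_{t<\tau}\big(|q(t)|-J_*\big).
\]
Run a second switch from $q'$ with the same options and arrivals. Each of its queues exceeds the corresponding queue of the first by at most one. By \eqref{eq:stop} and (i),
\[
h(q')-h(q)\le n\,\E\tau+\max_{|x|\le\kappa+n}h(x)\le D(1+|q|).
\]
Exchanging $q$ and $q'$ gives the other direction.

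\emph{Part (iii).} Let $|q|\ge2\kappa$. For the first $\lceil|q|/(2n)\rceil$ slots from $q$, we have $|q(t)|-J_*\ge|q|/4$. Hence $h(q)\ge|q|^2/(8n)$. By (ii), the drift of $h^2$ under a greedy policy is at most
\[
2h(q)(J_*-|q|)+D(1+|q|)^2 .
\]
The first term is at most $-|q|^3/(8n)$ if $|q|\ge2\kappa$, and at most $D$ otherwise. So the drift is at most $D$ everywhere, and $\E\,h(q(T))^2\le DT$. The claim follows from $|q|^2\le8nh(q)+4\kappa^2$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Starting from the empty state, let
\[
U_T=\min_\pi\E_\pi\Big[\sum_{t<T}|q(t)|+|q(T)|^2/\epsilon\Big].
\]
By \eqref{eq:stop} and Lemma~\ref{lem:h}(i), $U_T\ge TJ_*-D$. A greedy policy and Lemma~\ref{lem:h}(iii) give $U_T\le TJ_*+D\sqrt T$. Thus
\[
|U_T/T-J_*|\le D/\sqrt T ,
\]
and it suffices to compute $U_T$ for $T=\lceil(3D/\delta)^2\rceil$.

The numbers in the dynamic program for $U_T$ have bit length polynomial in $T$ and the input size. With unary data, $T$ is polynomial, and a depth-first evaluation uses polynomial space. With binary data, $T\le2^{\mathrm{poly}}$, and a table with $(T+1)^{n+1}$ entries can be filled in exponential time.
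\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gms}]
In a switch from Step 2, flip each service bit independently with probability $\eta>0$. The new switch satisfies the four conditions. Every option can now serve every queue, so all options are non-idling. The load is at most $4\lambda/(1-\eta)\le\rho$.

The one-step laws change by at most $n\eta$ in total variation. By Lemma~\ref{lem:h}(ii), the drift of $h$ under each option changes by at most $\zeta(1+|q|)$, where $\zeta=2n\eta D$. Running the old greedy policy and using $h\ge0$ shows that the new optimum is at most $(J_*+\zeta)/(1-\zeta)$. Lemma~\ref{lem:regime} and \eqref{eq:acoe} show that it is at least $(J_*-\zeta)/(1+\zeta)$. So a value $\eta=\delta/\mathrm{poly}(N)$ moves the optimum by less than $\delta/2$, and a gap of $\delta$ remains.
\end{proof}

\section{Exact Optimization}\label{sec:exact}

We now prove Theorem~\ref{thm:uncomputable}. Exact optimality constrains a policy even in states of extremely small probability, so long queues can serve as unbounded counters.

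\subsection{Programs and the switch}

A \emph{program} has counters $1,\dots,k$ and finitely many instructions, of four kinds.
\begin{itemize}
\item An \emph{increment} adds one to a counter and jumps to its successor.
\item A \emph{test} decrements a counter and takes its first branch if the counter is positive. Otherwise it takes its second branch.
\item A \emph{guess} may take either of two branches.
\item A \emph{halt} has no successor.
\end{itemize}
By alternating between two copies of the program, we may assume that no instruction is its own successor.

Let $\mathcal T$ be a decidable prefix-closed set of binary words. Counter machines are universal \cite{Minsky}, so from a decision procedure for $\mathcal T$ we can construct the following program. It first clears its counters. It then guesses bits one at a time, and halts as soon as the guessed word leaves $\mathcal T$. From any initial counter values, its infinite runs correspond to the infinite paths of $\mathcal T$.

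\paragraph{Queues.} A \emph{request} queue receives three jobs with probability $1/6$, and none otherwise. Let $\xi(t)$ indicate this arrival. Every other queue receives two jobs per slot, so we describe its service by the \emph{net change} $2-w_i$, which is zero unless stated.

There are counter queues $0,1,\dots,k$, where counter $0$ absorbs surplus jobs. The remaining queues are \emph{places}, and their jobs are \emph{tokens}. A place may \emph{lock} one of the counters $1,\dots,k$. The places are:
\begin{itemize}
\item one for each instruction, with no lock;
\item a \emph{claim} place for each test, which locks the tested counter;
\item two \emph{audit} places for each possible lock, including no lock;
\item one extra place $\bot$.
\end{itemize}

\paragraph{Options.} A \emph{move} between two distinct places has net change $-1$ at its source and $+1$ at its target. A \emph{work move} also serves three requests, and has total net change $+1$ on the counters. The work moves are:
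\begin{itemize}
\item from an increment of counter $i$ to its successor, with $+1$ on counter $i$;
\item from a test of counter $i$ to its first branch, with $-1$ on counter $i$ and $+2$ on counter $0$;
\item from a test to its claim place, from that place to the second branch, from a guess to either branch, and from an audit place to the first instruction, each with $+1$ on counter $0$.
\end{itemize}
No other option serves requests. An \emph{idle move} goes from any place other than $\bot$ to a different audit place with the same lock, and has $-1$ on any one counter that is not locked.

There are two more options, both with $-1$ on counter $0$. \emph{Flush} has $+2$ on $\bot$ and $-3$ on every other place. \emph{Restart} has $-3$ on $\bot$ and $+1$ on an audit place with no lock.

To check the load, give weight $3/10$ to each of flush and restart, and weight $1/5$ to a work move out of an audit place. Spread the remaining $1/5$ over idle moves so that every counter is drained. This mixture serves every queue at more than its arrival rate, so the load is less than one.

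\subsection{An exact lower bound}

Write $3z$ for the length of the request queue and $c$ for the total length of the counters. Primes denote values in the next slot. Call a choice of option \emph{proper} in the following two cases:
\begin{itemize}
\item $z\ge1$, the option is a work move, and $c'=c+1$;
\item $z=0$, the option is not a work move, and $c'=(c-1)^+$.
\end{itemize}

\begin{lemma}\label{lem:seven}
Every stationary regime from Lemma~\ref{lem:regime} has $\E|q(0)|\ge7/4$. If equality holds, then almost surely:
\begin{enumerate}
\item[(i)] there is exactly one token, and every option used is a move from its place;
\item[(ii)] every choice is proper, and $z(t+1)=\xi(t)$;
\item[(iii)] every test is resolved correctly.
\end{enumerate}
\end{lemma}

\begin{proof}
Every option leaves at least one token. Suppose that there is always exactly one. Then flush is never used, so the token is never at $\bot$. Restart, or a move from an empty place, would create a second token. This gives (i).

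It remains to bound $\E[3z+c]$. Let $x=2z+c$, and define
\[
f=f_1(x)+f_2(z),\qquad f_1(x)=\frac{3x^2+x}4,\qquad f_2(z)=\frac{3z^2+2z}5 .
\]
A proper choice gives $x'=(x-1)^++2\xi$ and $z'=(z-1)^++\xi$. By direct calculation, the drifts of $f_1$ and $f_2$ are then $\frac7{12}-x$ and $\frac16-z$. So the drift of $f$ is $\frac34-(3z+c)$.

Every improper choice has strictly larger drift. There are three cases.
\begin{itemize}
\item If the option is of the right kind but $c'$ is wrong, then $c'$ is too large. So $x'$ is larger and $z'$ is unchanged.
\item If $z\ge1$ and the option is not a work move, then $z'$ is larger and $x'$ is no smaller.
\item If $z=0$ and the option is a work move, then $f'\ge f_1(c+1)$. For $c=0$, a proper choice gives $\E f'=\frac34<f_1(1)$. For $c\ge1$, it gives $\E f'=\frac56f_1(c-1)+\frac16\big(f_1(c+1)+1\big)<f_1(c+1)$.
\end{itemize}
By Lemma~\ref{lem:regime}(b), $\E[3z+c]\ge3/4$, with equality only if all choices are proper. In that case the values $z\ge2$ are transient, which gives (ii).

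For (iii), taking the first branch with an empty counter gives $c'=c+2$, which is improper. Suppose instead that, with positive probability, the token moves to a claim place while the tested counter is positive. With positive conditional probability, no requests arrive in that slot or for as long afterwards as we wish. All the following moves are then idle and keep the lock, so the tested counter stays positive. But proper choices reduce $c$ to zero. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uncomputable}}

Suppose that $\mathcal T$ is infinite, and fix an infinite path. Use restart in the first slot. After that, when $z=1$, make the work move that follows the program correctly, guessing along the path. When $z=0$, make an idle move that drains a nonempty counter, if there is one. This is possible because a locked counter is empty. Each new run of the program starts the path again.

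This policy keeps one token and makes only proper choices. So $z(t+1)=\xi(t)$, and $c$ is a reflected random walk with stationary mean $1/4$. The cost is $1+\frac12+\frac14=\frac74$. In each state that the policy can visit, fix one option that it uses there. This defines a deterministic stationary policy with the same properties. By Lemmas~\ref{lem:regime} and~\ref{lem:seven}, it is optimal.

Conversely, suppose that $J_*\le7/4$. Take a stationary regime with mean $7/4$ and a state $q^\circ$ of positive probability. Given $q(0)=q^\circ$, every finite prefix of the arrival sequence
\[
\xi=0,1,1,1,\dots
\]
has positive probability. By Lemma~\ref{lem:seven}, this sequence sends the token to an audit place and then to the first instruction. From then on it forces a correct work move in every slot. So the program has arbitrarily long runs from a finite set of initial counter values. By K\H onig's lemma, $\mathcal T$ is infinite.

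For part (a), given a Turing machine, let $\mathcal T$ consist of the words $0^t$ such that the machine runs for at least $t$ steps. Then $J_*\le7/4$ exactly when the machine never halts.

For part (b), let $\mathcal T$ be Kleene's tree, which is decidable and infinite but has no computable infinite path \cite{Kleene}. Suppose that a computable stationary policy $\pi$ is optimal. Take its stationary regime and a state $q^\circ$ as above. Simulate the switch from $q^\circ$ with the displayed arrival sequence. In each slot, approximate $\pi(\cdot\mid q)$ until an option of positive probability is found, and use it.

Every finite part of this simulation has positive probability in the regime. It is therefore an infinite correct run of the program. Its guesses form a computable infinite path of $\mathcal T$, a contradiction. \qed

\section{Conclusion}

Routing and implicit combinatorial constraints are not needed to make queueing control intractable. Independent Bernoulli queues and a list of schedules already give a $\PSPACE$-complete problem at additive error one, and an $\EXP$-complete problem at high precision. With deterministic arrivals allowed, an optimal stationary policy need not be computable. Under standard complexity assumptions, a polynomial guarantee for NPG with a compactly represented policy must therefore use further structure of the switch, or a weaker notion of optimality.

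Several questions remain. Our gap is only an inverse-polynomial fraction of $J_*$, so it does not determine the complexity of approximation within a constant factor. The proofs use the timing in \eqref{eq:dyn}, where the option is chosen before the slot's arrivals are seen. We also do not know whether exact optimization is decidable for Bernoulli switches.

\begin{thebibliography}{99}
\small

\bibitem{AAKMR} E.~Allender, S.~Arora, M.~Kearns, C.~Moore and A.~Russell. A note on the representational incompatibility of function approximation and factored dynamics. \emph{Advances in Neural Information Processing Systems} 15, 2002.

\bibitem{AW} T.~Ameen and W.~Wang. Approaching optimal scaling of queue size for an input-queued switch. arXiv:2610.37521, 2026.

\bibitem{CFLS} A.~Condon, J.~Feigenbaum, C.~Lund and P.~Shor. Random debaters and the hardness of approximating stochastic functions. \emph{SIAM J. Comput.} 26(2), 1997.

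\bibitem{DG} J.~G. Dai and M.~Gluzman. Queueing network controls via deep reinforcement learning. \emph{Stochastic Systems} 12(1), 2022.

\bibitem{ES} A.~Eryilmaz and R.~Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. \emph{Queueing Systems} 72, 2012.

\bibitem{Gam02} D.~Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. \emph{Math. Oper. Res.} 27(2), 2002.

\bibitem{Gam07} D.~Gamarnik. On the undecidability of computing stationary distributions and large deviation rates for constrained random walks. \emph{Math. Oper. Res.} 32(2), 2007.

\bibitem{GKR} S.~Goldwasser, Y.~T. Kalai and G.~N. Rothblum. Delegating computation: interactive proofs for muggles. \emph{J. ACM} 62(4), 2015.

\bibitem{GMS} I.~Grosof, S.~T. Maguluri and R.~Srikant. Convergence of natural policy gradient for a family of infinite-state queueing MDPs. arXiv preprint, 2024.

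\bibitem{Kleene} S.~C. Kleene. Recursive functions and intuitionistic mathematics. \emph{Proc. International Congress of Mathematicians 1950}, vol.~1, 1952.

\bibitem{LMSS} P.~Lincoln, J.~Mitchell, A.~Scedrov and N.~Shankar. Decision problems for propositional linear logic. \emph{Ann. Pure Appl. Logic} 56, 1992.

\bibitem{Littman} M.~L. Littman. Probabilistic propositional planning: representations and complexity. \emph{Proc. AAAI}, 1997.

\bibitem{MS} S.~T. Maguluri and R.~Srikant. Heavy traffic queue length behavior in a switch under the MaxWeight algorithm. \emph{Stochastic Systems} 6(1), 2016.

\bibitem{Minsky} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{MPUZ} B.~Moseley, K.~Pruhs, M.~Uetz and R.~Zhou. Minimizing completion times of stochastic jobs on parallel machines is hard. arXiv:2601.17425, 2026.

\bibitem{MGMS} Y.~Murthy, I.~Grosof, S.~T. Maguluri and R.~Srikant. Performance of NPG in countable state-space average-cost RL. arXiv:2405.20467, 2024.

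\bibitem{PT} C.~H. Papadimitriou and J.~N. Tsitsiklis. The complexity of optimal queuing network control. \emph{Math. Oper. Res.} 24(2), 1999.

\bibitem{Sennott} L.~I. Sennott. Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs. \emph{Oper. Res.} 37(4), 1989.

\bibitem{STT} D.~Shah, D.~N.~C. Tse and J.~N. Tsitsiklis. Hardness of low delay network scheduling. \emph{IEEE Trans. Inform. Theory} 57(12), 2011.

\bibitem{Shamir} A.~Shamir. IP = PSPACE. \emph{J. ACM} 39(4), 1992.

\bibitem{Stolyar} A.~L. Stolyar. MaxWeight scheduling in a generalized switch: state space collapse and workload minimization in heavy traffic. \emph{Ann. Appl. Probab.} 14(1), 2004.

\bibitem{TE} L.~Tassiulas and A.~Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. \emph{IEEE Trans. Automat. Control} 37(12), 1992.

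\bibitem{XSRG} R.~Xie, Z.~Scully, R.~Righter and I.~Grosof. Optimal scheduling in generalized switch in heavy traffic. arXiv:2609.17735, 2026.

\bibitem{YV} C.~Yan and S.~M. Varma. Impatience makes matching NP-hard. arXiv:2611.20234, 2026.

\end{thebibliography}

\end{document}
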